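# Steered Rotation Trees Attain the Asymptotic Rate–Distortion Limit of Online Rotations for KV-Cache Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online rotation methods fit an orthogonal transform to each block of a key–value (KV) cache, store it as metadata, and round the rotated block to a low-bit grid. We determine how small the squared error of this format can be. For worst-case blocks with a given positive definite temporal Gram matrix, and with a shared random seed, we find the exact distortion achievable with $r$ metadata bits per scalar as the number of channels $d$ grows. The limit holds for every family of rotations, yet it can be approached with trees of $45^\circ$ planar rotations, fitted in $d\,\mathrm{polylog}\,d$ operations at fixed block length and accuracy. We also compare the format with unrestricted vector quantization. Suppose each frame has $g$ offsets. If the Gram matrix is a positive diagonal plus a positive semidefinite matrix of rank at most $g$, the gap to Shannon's bound is $\exp(-\Theta(4^r))$ bits. If no such decomposition exists, even with a nonnegative diagonal, the gap stays bounded away from zero at every budget. Our guarantees require large $d$, and we report no experiments.

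## 1. Introduction

Low-bit KV-cache quantizers commonly rotate the channels and then round each scalar separately [2, 3, 4]. A fixed random rotation removes outliers by making the entries nearly Gaussian. This also limits its accuracy. The best two-bit uniform quantizer of a Gaussian has relative squared error $0.1188$, while Shannon's bound is $0.0625$ [5].

Lucas, Prastakos and Mazumder [1] recently proposed to spend bits on the rotation itself. Their Temporal Rotation Quantization (TRQ) fits one rotation to each block of adjacent video frames. It uses a tree of planar rotations to flatten the block's temporal mean, which the quantizer's offset then absorbs. They prove that greedy fitting is optimal for this objective on a fixed tree. This leaves open what the best online rotation could do for the quantization error, and whether that rotation can be found. A budget of $r$ bits per scalar on an $n\times d$ block allows $2^{rnd}$ candidates, so exhaustive search is out of reach.

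We answer both questions for large $d$, for squared error on worst-case blocks with a given positive definite temporal Gram matrix.

**(i) The exact limit, attained efficiently.** The metadata needed to give the rotated channels a chosen distribution is its relative entropy with respect to the Gaussian. We construct rotations that meet this cost for Gaussian-mixture targets, using a number of planar rotations that is nearly linear in $d$ and polynomial in the inverse accuracy (Theorem 1). Asymptotically, no family of dense rotations gives a smaller quantization error, however it is fitted (Theorem 2).

**(ii) When rounding approaches Shannon's bound.** Suppose the temporal correlation follows a factor model with no more factors than there are offsets per frame. Then the gap to Shannon's bound decays doubly exponentially in $r$, and the fit is polynomial in the block length as well. Outside the closure of these models, a gap remains at every budget (Theorem 3). A shared mean plus uncorrelated deviations is a model with one factor.

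The gain over mean flattening comes from moving the frame-specific deviations toward the quantization levels. For uncorrelated frames and two-bit codes, $0.23$ bits of metadata per scalar lower the limiting error from $0.1188$ to about $0.052$ or less. Shannon's bound at the same total rate is $0.045$ (Section 5).

## 2. Related Work

**Rotations for quantization.** QuaRot [2] and TurboQuant [4] use random rotations, and SpinQuant [3] learns a rotation offline. TurboQuant comes within a factor of about $2.7$ of Shannon's bound at every bit width. Ben-Basat et al. [6] analyze randomized Hadamard transforms, and we use the same splitting of the squared error into a quadratic and a Lipschitz part. None of these rotations adapts to the block being stored. The closest work is TRQ [1], from which we take the format and the tree.

**Choosing a transform from a list.** Universal transform coding selects a transform for each block to match its source component [7, 8]. Selected mapping and sign selection reduce the peaks of multicarrier signals [9, 10]. Relative entropy is known to govern the large deviations of the coordinates of a random point on a sphere [11], and our lower bound is a change-of-measure argument of that kind. The main work here is to attain it efficiently for every block. Polar lattices reach the Gaussian rate–distortion bound efficiently [12], but they do not store a block as rounded scalars in an orthonormal basis.

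**Diffusions and channel simulation.** We use Föllmer's entropy-optimal drift [13, 14]. Coding a diffusion path step by step is the idea behind the image codecs of [15, 16]. Montanari and Zhou [17] use stochastic control to find non-Gaussian projections of Gaussian data, without a constraint on description length. We store signs with PolarSim [18], whose first-order optimality was extended to non-identical channels in [19]. The polynomial bound that we need follows from the potential argument of Guruswami and Xia [20].

## 3. Preliminaries

### 3.1 Temporal blocks and uniform quantization

A block is a matrix $X\in\mathbb R^{n\times d}$ with one row per frame and one column per channel. Its *temporal Gram matrix* $\Sigma=XX^\top/d$ is unchanged by channel rotations. We assume $\Sigma\succ0$ and normalize $\operatorname{tr}\Sigma=n$. Write $\mathcal X_\Sigma$ for the set of blocks with this Gram matrix, and $\gamma_\Sigma=\mathcal N(0,\Sigma)$.

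The channels are divided into $g$ groups of equal size, so $g$ divides $d$. In group $k$, frame $i$ has an offset $m_{k,i}$ and a scale $\Delta_{k,i}\ge0$. The $b$-bit quantizer $\mathcal Q_\Lambda$ rounds each column of group $k$ to the nearest point of
$$\Lambda_k=\prod_{i=1}^n\{m_{k,i}+\Delta_{k,i}q:\ q=0,\dots,2^b-1\}.$$
This is entrywise rounding with clipping. For an orthogonal matrix $R$, the reconstruction is $\widehat X=\mathcal Q_\Lambda(XR)R^\top$ and the *distortion* is $\|\widehat X-X\|_F^2/(nd)$.

### 3.2 Online rotation schemes

In a *scheme of rate $r$*, a shared random seed, independent of $X$, determines a list of at most $2^{rnd}$ pairs $(R,\Lambda)$. The list may depend on $\Sigma$. The encoder sees $X$, selects a pair by any rule, and stores its index with the $b$-bit codes. The total is $b+r$ bits per scalar. Define
$$\mathcal D_d(r)=\inf_{\text{schemes}}\ \sup_{X\in\mathcal X_\Sigma}\ \mathbb E\,\frac{\|\widehat X-X\|_F^2}{nd}.$$

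Logarithms, the entropy $\mathsf H$, the differential entropy $h$, the binary entropy $h_2$ and the relative entropy $\mathrm{KL}$ are in bits. The letters $C,c$ denote positive absolute constants. Operation counts are in real arithmetic, with exponentials and $n\times n$ matrix square roots treated as elementary.

## 4. Method

### 4.1 Prescribing the distribution of the channels

A *target* is a tuple $\nu=(\nu_1,\dots,\nu_g)$ of laws on $\mathbb R^n$ with
$$\frac1g\sum_k\int yy^\top d\nu_k=\Sigma. \tag{1}$$
We want the rotated channels of group $k$ to have empirical law close to $\nu_k$. The *cost* and *error* of a target are
$$B(\nu)=\frac1g\sum_k\mathrm{KL}(\nu_k\|\gamma_\Sigma)=h(\gamma_\Sigma)-\frac1g\sum_kh(\nu_k), \tag{2}$$
$$\mathcal E(\nu,\Lambda)=\frac1{ng}\sum_k\int\operatorname{dist}(y,\Lambda_k)^2\,d\nu_k.$$
We will show that the limit of online rotations is
$$D(r)=\inf\{\mathcal E(\nu,\Lambda):\ B(\nu)\le nr\}, \tag{3}$$
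where the infimum is over targets and grids.

The encoder can fit the rotation to $\Sigma^{-1/2}X$, so we describe the fit for $\Sigma=I$. For $K\ge\max(2,n,g)$, call a target *$K$-regular* if
$$\nu_k=\pi_k*\mathcal N(0,S),$$
where $S\succeq I/K$ and each $\pi_k$ has finitely many atoms, all of norm at most $K$. Equation (1) forces $S\preceq I$.

### 4.2 Steered trees

**One tree.** Take channels $x_1,\dots,x_L$, with $L$ a power of two. Multiply them by signs $\sigma_l$ and apply a balanced tree of $45^\circ$ rotations. The root is
$$s_L=L^{-1/2}\sum_{l=1}^L\sigma_lx_l.$$
Fair signs would make the root nearly Gaussian. We bias them to make its law nearly $\pi*\mathcal N(0,S)$.

For $t\in[0,1]$, put $G_t=tS+(1-t)I$. Define probability weights on the atoms and a drift by
$$w_t(a\mid s)\propto\pi(a)\,e^{a^\top G_t^{-1}(s-ta/2)},\qquad u_t(s)=G_t^{-1}\Big(\sum_aw_t(a\mid s)\,a-(I-S)s\Big). \tag{4}$$
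Starting from $s_0=0$, draw $\sigma_l\in\{\pm1\}$ with mean $\beta_l$ and update the partial sum:
$$\beta_l=L^{-1/2}\langle u_{(l-1)/L}(s_{l-1}),x_l\rangle,\qquad s_l=s_{l-1}+L^{-1/2}\sigma_lx_l. \tag{5}$$
If a partial sum leaves the ball of radius $\rho=10K^2\ln L$, all later biases are set to zero.

**Storing the signs.** A sign with mean $\beta$ has relative entropy $\iota(\beta)=1-h_2((1+\beta)/2)$ with respect to a fair sign. We run many trees together and generate their $l$-th signs with a polar code. Each sign then costs about $\iota(\beta_l)$ bits. Along one tree, these costs add up to about the relative entropy of its target.

**The full rotation.** A tree shapes one channel and leaves $L-1$ residual channels. We therefore keep a *pool*, initially all $d$ channels, and repeat the following round until fewer than $\eta d$ remain. Here $\eta>0$ is a small parameter. In round $i$, let $d_i$ be the size of the pool and $A_i$ its empirical second-moment matrix.

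1. Let $d'$ be the largest power of two at most $d_i$. Apply random signs and a Hadamard transform to the first $d'$ channels, and then to the last $d'$. Randomly permute the pool.
2. Form $M_i=g\lfloor d_i/(gL)\rfloor$ disjoint trees, and assign $M_i/g$ of them to each $\nu_k$.
3. Choose their signs by (5), applied to the channels multiplied by $A_i^{-1/2}$.
4. Apply the signs and trees to the actual channels. Move each root to its group, and leave the residual channels in the pool.

The last pool is split equally among the groups. All the randomness comes from the seed, and only Step 3 produces metadata. The decoder needs neither $A_i$ nor the drift. On a rare failure event, defined in Section 7.3, the encoder selects $R=I$.

### 4.3 Optimality among all rotations

Call $\phi:\mathbb R^n\to\mathbb R$ a *test function* if it is 1-Lipschitz or is a product of two coordinates.

**Theorem 1 (Shaping by planar rotations).** *Let $\nu$ be $K$-regular, $0<\varepsilon\le1/2$ and $d\ge(K/\varepsilon)^C$. With suitable parameters, the procedure above selects, for each $X\in\mathcal X_I$, a matrix $R$ from a seed-dependent list of size at most $2^{(B(\nu)+\varepsilon)d}$. For every group $k$ and test function $\phi$, the columns $y_j$ of $XR$ satisfy*
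$$\mathbb E\,\Big|\frac gd\sum_{j\in\text{group }k}\phi(y_j)-\int\phi\,d\nu_k\Big|\le\varepsilon. \tag{6}$$
*The matrix $R$ is a product of at most $d(K\log d/\varepsilon)^C$ swaps, sign changes and $45^\circ$ planar rotations. The same bound holds for the operations needed to decode it, and for the operations and evaluations of (4) needed to fit it.*

An evaluation of (4) takes $\mathrm{poly}(n)$ operations per atom. If $\pi$ is a product law and $S$ is diagonal, it splits into $n$ scalar evaluations.

**Theorem 2 (The limit of online rotations).** *For fixed $n,g,b$, $\Sigma\succ0$ and $r>0$,*
$$\lim_{d\to\infty}\mathcal D_d(r)=D(r).$$
*The following bounds hold in finite dimension.*

*(a) For every $d\ge n$,*
$$\mathcal D_d(r)\ge D\Big(r+\frac{\log d}{nd}\Big)-3\sqrt{\frac{n+1}d}.$$

*(b) Let $\nu$ be any target of finite cost, and let the grids lie in the ball of radius $K\ge\max(2,n,g)$. Let $0<\varepsilon\le1/2$ and $d\ge(K/\varepsilon)^C$. Then steered trees achieve rate at most $B(\nu)/n+\varepsilon$ and expected distortion at most $\mathcal E(\nu,\Lambda)+\varepsilon$ on every $X\in\mathcal X_\Sigma$. They use a $(K/\varepsilon)^C$-regular target with at most $(K/\varepsilon)^{Cn}$ atoms, chosen in advance.*

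Thus, for a fixed block length and grid, the fit is nearly linear in $d$ and polynomial in $1/\varepsilon$.

### 4.4 Distance to Shannon's bound

For independent channels with law $\gamma_\Sigma$, every code with $b+r$ bits per scalar has distortion at least
$$D_{\rm Sh}(b+r)=(\det\Sigma)^{1/n}\,4^{-(b+r)}.$$
Unrestricted vector quantizers approach this bound once it is at most $\lambda_{\min}(\Sigma)$ [21]. We measure the loss of the online rotation format, in bits per scalar, by
$$\operatorname{gap}(r)=\tfrac12\log\frac{D(r)}{D_{\rm Sh}(b+r)}.$$

**Theorem 3 (Factor models and Shannon's bound).** *Let $b\ge1$.*

*(a) Suppose $\Psi\succ0$ is diagonal and $\Sigma-\Psi$ is positive semidefinite of rank at most $g$. Put $\psi=\min_i\Psi_{ii}$ and $r_0=\frac1{2n}\log(\det\Sigma/\psi^n)$. For every $r_1\ge0$,*
$$\operatorname{gap}(r_0+r_1+\delta)\le\delta,\qquad\text{where }\ \delta=3\exp(-\tfrac32\,4^{r_1}).$$
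*Moreover, let $K=ng2^{b+r_1}/\psi$, $0<\varepsilon\le1/2$ and $d\ge(K/\varepsilon)^C$. An explicit scheme of rate $r_0+r_1+\delta+\varepsilon$ has expected distortion at most $\psi4^{-(b+r_1)}+\varepsilon$ on every $X\in\mathcal X_\Sigma$. It is fitted, applied and decoded in $d(K\log d/\varepsilon)^C$ operations.*

*(b) For every $\Sigma$ there is $C'=C'(\Sigma,b,g)$ such that $\operatorname{gap}(r)\ge\exp(-C'4^r)$ for all $r\ge0$.*

*(c) If $\Sigma$ is not the sum of a nonnegative diagonal matrix and a positive semidefinite matrix of rank at most $g$, then $\inf_r\operatorname{gap}(r)>0$.*

Parts (a) and (b) give $\operatorname{gap}(r)=\exp(-\Theta(4^r))$ for factor models as $r\to\infty$. If $g\ge n-1$, every $\Sigma$ qualifies, with $\Psi=\lambda_{\min}(\Sigma)I$.

In contrast, take $g=1$, $n\ge4$ and correlations that decay with time, $\Sigma_{ij}=\alpha^{|i-j|}$ with $0<\alpha<1$. One factor would require $\Sigma_{12}\Sigma_{34}=\Sigma_{13}\Sigma_{24}$, which fails. For such a cache, no choice of rotations closes the gap unless more offsets are stored.

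Mean flattening is the special case with one row and only an offset.

**Corollary 1 (Optimal mean flattening).** *For $n=g=1$ and $b=0$, we have $D(r)=4^{-r}$. Hence, with $r>0$ bits per channel, steered trees can flatten every mean $\mu$ to expected squared residual at most $(4^{-r}+o(1))\|\mu\|^2$ as $d\to\infty$. No scheme of that rate has a smaller worst-case constant.*

## 5. Numerical Values

We evaluate simple targets for $b=2$ and $\Sigma=I$. Give each coordinate a density proportional to $\exp(-\frac12\operatorname{dist}(y,\{\pm v,\pm3v\})^2)$, and rescale it to unit variance. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$Z=2\Phi(v)-1,\quad W=3Z+1,\quad \alpha=1-\frac{6v\varphi(v)}W,\quad m_2=\alpha+\frac{(11Z+9)v^2+12v\varphi(v)}W.$$
Direct integration gives error $\alpha/m_2$ at rate $r=\frac12\log(m_2/W^2)+(1-\alpha)/(2\ln2)$.

| Target | Metadata $r$ | Distortion | $D_{\rm Sh}(2+r)$ | Ratio |
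|---|---|---|---|---|
| Gaussian (fixed rotation) | 0 | 0.1188 | 0.0625 | 1.90 |
| $v=1.5$ | 0.231 | 0.0524 | 0.0454 | 1.15 |
| $v=2$ | 0.379 | 0.0390 | 0.0369 | 1.055 |
| $v=2.5$ | 0.570 | 0.0288 | 0.0284 | 1.017 |
| $v=3$ | 0.780 | 0.0213 | 0.0212 | 1.004 |

*Table 1. Upper bounds on $D(r)$ for two-bit codes, rounded. The non-Gaussian targets are not optimized.*

For equally and positively correlated frames, shifting and rescaling these targets adds $r_0$ to the rate and preserves the ratios. In the eight-frame blocks measured in [1], the mean carries 80.61% of the squared norm for keys and 57.08% for values. If those frames were equally correlated, $r_0$ would be $0.30$ and $0.20$ bits, respectively. TRQ spends about $0.25$ bits per scalar on its rotation.

## 6. Conclusion and Limitations

We found the asymptotic distortion of the best online rotation at every positive metadata rate, and showed that planar rotation trees approach it in nearly linear time. Whether the format can approach Shannon's bound depends on how the number of temporal factors compares with the number of offsets.

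The exponent $C$ is large, and our upper bounds give no guarantee at the head dimension $d=128$ used in [1]. They concern squared error averaged over the seed. They also use offsets and scales designed for $\Sigma$, with clipping, in place of the minimum–maximum rule. It remains open how much of the gain is available at practical dimensions and how it affects generated video.

## 7. Appendix

Throughout, $P$ denotes $K$ raised to a sufficiently large absolute power, which may change from line to line. We subtract a constant from each test function so that $\phi(0)=0$.

### 7.1 Analysis of one tree

**Lemma 1.** *Let $\nu_k$ be a component of a $K$-regular target, and let $L\ge K^C$. Let $x_1,\dots,x_L$ be i.i.d. with $\mathbb Ex_lx_l^\top=I$ and $|x_l|\le K$. Then (5) is well defined and, for every test function $\phi$,*
$$\Big|\mathbb E\phi(s_L)-\int\phi\,d\nu_k\Big|\le PL^{-1/12},\qquad \mathbb E\sum_l\iota(\beta_l)\le\mathrm{KL}(\nu_k\|\gamma_I)+PL^{-1/12}.$$

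*Proof.* We compare the partial sums with a diffusion.

*The diffusion.* Let $f=d\nu_k/d\gamma_I$ and $f_t(s)=\mathbb Ef(s+\sqrt{1-t}\,z)$, where $z\sim\gamma_I$. Gaussian integration gives
$$f_t(s)=(\det G_t)^{-1/2}\,e^{-\frac12s^\top G_t^{-1}(I-S)s}\sum_a\pi_k(a)\,e^{a^\top G_t^{-1}(s-ta/2)}.$$
Hence $u_t=\nabla\ln f_t$, and this drift is globally Lipschitz. Let $\Xi$ solve $d\Xi_t=u_t(\Xi_t)\,dt+dW_t$ with $\Xi_0=0$, where $W$ is a Brownian motion.

We use the following standard properties of this Föllmer process [13, 14]. Its path law has density $f(\Xi_1)$ with respect to Wiener measure, so $\Xi_1\sim\nu_k$. The process $u_t(\Xi_t)$ is a martingale, and
$$\frac1{2\ln2}\int_0^1\mathbb E|u_t(\Xi_t)|^2dt=\mathrm{KL}(\nu_k\|\gamma_I). \tag{7}$$

The path law is a mixture over the atoms. Given $\Xi_t=s$, the atom has law $w_t(\cdot\mid s)$. Given also that the atom is $a$, the drift is $G_t^{-1}(a-(I-S)\Xi_t)$. Solving this linear equation gives, for $\tau\ge t$,
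$$\Xi_\tau\sim\mathcal N\big(G_t^{-1}(G_\tau s+(\tau-t)a),\ (\tau-t)G_\tau G_t^{-1}\big). \tag{8}$$

*The stopping rule.* Since $I/K\preceq G_t\preceq I$ and $G_t^{-1}(I-S)\succeq0$,
$$|u_t(s)|\le K^2+K|s|,\qquad\langle s,u_t(s)\rangle\le K^2|s|.$$
Thus $|\beta_l|\le P\ln L/\sqrt L\le1$. Until the walk leaves the ball, its increment $\xi=s_l-s_{l-1}$ has conditional moments
$$\mathbb E\xi=u_{(l-1)/L}(s_{l-1})/L,\qquad \mathbb E\xi\xi^\top=I/L. \tag{9}$$
At all times, $|\xi|\le K/\sqrt L$ and $|s_l|\le K\sqrt L$.

The function $\sqrt{1+|s|^2}$ is 1-Lipschitz with Hessian at most $I$. Along the stopped walk, its drift per step is therefore at most $(K^2+n/2)/L\le2K^2/L$. Its martingale increments are at most $2K/\sqrt L$. By Azuma's maximal inequality, the walk leaves the ball with probability at most
$$\exp\big(-(\rho-1-2K^2)^2/(8K^2)\big)\le L^{-10}.$$

*The comparison.* Call a smooth function *tame* if its derivatives of orders $0$ to $4$ are bounded by $P(1+|s|^2)$. For tame $\phi$ and $\tau=l/L$, put
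$$V(t,s)=\mathbb E[\phi(\Xi_\tau)\mid\Xi_t=s],\qquad t\le\tau.$$
The first four $s$-derivatives of $w_t(a\mid s)$ are bounded by $Pw_t(a\mid s)$, because $|G_t^{-1}a|\le K^2$. By (8), $V(t,\cdot)$ is then tame, uniformly in $t$. It satisfies the backward equation
$$\partial_tV+\langle u_t,\nabla V\rangle+\tfrac12\operatorname{tr}\nabla^2V=0.$$
Differentiating this equation and using (4) bounds $\partial_t\nabla V$ and $\partial_t^2V$ by $P(1+|s|)^C$.

Expand one step of $V(j/L,s_j)$ by Taylor's formula. Before the walk leaves the ball, (9) and the backward equation cancel the leading terms in expectation. The remainder is at most $P\rho^CL^{-3/2}$. All steps after it leaves contribute at most $PL^2\cdot L^{-10}$. Summing over the steps gives
$$|\mathbb E\phi(s_l)-\mathbb E\phi(\Xi_{l/L})|\le PL^{-1/3}. \tag{10}$$

Products of two coordinates are tame. If $\phi$ is 1-Lipschitz, convolve it with $\mathcal N(0,\lambda^2I)$. This changes it by at most $\lambda\sqrt n$, and $\lambda^3$ times the result is tame. Taking $\lambda=L^{-1/12}$ proves the first claim.

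*The cost.* The power series of $\iota$ gives $\iota(\beta)\ln2\le\beta^2/2+\beta^4$. Also $\sum_l\beta_l^4\le PL^{-1/3}$. The functions $|u_t|^2$ are tame, so (10) yields
$$\mathbb E\sum_l\beta_l^2\le\frac1L\sum_{l=0}^{L-1}\mathbb E|u_{l/L}(\Xi_{l/L})|^2+PL^{-1/3}.$$
By the martingale property, $\mathbb E|u_t(\Xi_t)|^2$ is nondecreasing in $t$. The Riemann sum is therefore at most the integral in (7), which proves the second claim. ∎

### 7.2 Storing biased signs

**Lemma 2.** *Suppose only the encoder knows $\beta_1,\dots,\beta_M\in[-1,1]$. With shared randomness and a prefix-free message of length $\ell$, both parties can obtain independent signs with means $\beta_j$, in $O(M\log M)$ operations, with*
$$\mathbb E\Big(\ell-\sum_j\iota(\beta_j)\Big)_+\le CM^{1-c}.$$

*Proof.* We use the sampler of [18] after a random symmetrization.

*The code.* Use the seed to permute the biases and to negate each with probability $1/2$. Both operations are undone on the output. Let $N$ be the largest power of two at most $M^{1/8}$. Form $J=\lfloor M/N\rfloor$ batches of size $N$, and send the remaining signs directly.

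In a batch, regard the desired signs as bits and let $U$ be their polar transform. This transform is invertible, and the probabilities
$$p_i=\Pr(U_i=1\mid U_{<i},\text{ biases})$$
can be computed successively in $O(N\log N)$ operations [22]. With shared uniform variables $\omega_i$, set $U_i=\mathbf 1\{\omega_i<p_i\}$. The signs then have exactly the required law.

The decoder needs only the discrepancies $U_i\oplus\mathbf 1\{\omega_i<1/2\}$. Let $\hat\theta_i$ be the fraction of batches with a discrepancy at position $i$. For each $i$, send $\hat\theta_i$ followed by an arithmetic code for these $J$ bits. Then
$$\ell\le J\sum_ih_2(\hat\theta_i)+O(N\log M). \tag{11}$$

*An ideal batch.* Suppose first that the biases of a batch are drawn with replacement and randomly negated. The pairs (sign, bias) are then independent uses of a symmetric binary-input channel, with uniform input and capacity $\bar\iota=\frac1M\sum_j\iota(\beta_j)$. Put
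$$I_i=1-\mathbb Eh_2(p_i),\qquad Z_i=2\,\mathbb E\sqrt{p_i(1-p_i)},\qquad\theta_i=\mathbb E|p_i-\tfrac12|.$$
Here $\theta_i$ is the probability of a discrepancy, and the chain rule gives $\sum_iI_i=N\bar\iota$.

The $Z_i$ are Bhattacharyya parameters. One polarization step replaces a parameter $z$ by $z^2$ and by a number in $[z\sqrt{2-z^2},\,2z-z^2]$ [22, 23]. Note that
$$1-z\sqrt{2-z^2}=\frac{(1-z^2)^2}{1+z\sqrt{2-z^2}}\le(1-z)(1-z^2).$$
The two branches therefore multiply $\kappa(z)=\sqrt{z(1-z)}$ by at most
$$\sqrt{z(1+z)}\quad\text{and}\quad\sqrt{(2-z)(1-z^2)}.$$
The squares of these factors sum to $2-z^2(1-z)$, so their average is below $1$ on $(0,1)$. It equals $1/\sqrt2$ at both endpoints. By compactness its maximum is below $1$, and hence $\frac1N\sum_i\kappa(Z_i)\le N^{-c}$.

Now use $h_2(p)\le2\sqrt{p(1-p)}$. If $Z_i\le1/2$, then $h_2(\theta_i)\le1\le I_i+Z_i$. If $Z_i>1/2$, concavity gives $2\theta_i\le\sqrt{1-Z_i^2}$, so $h_2(\theta_i)\le C(1-Z_i)^{1/4}$. In both cases $h_2(\theta_i)\le I_i+C\sqrt{\kappa(Z_i)}$. Jensen's inequality gives
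$$\frac1N\sum_ih_2(\theta_i)\le\bar\iota+CN^{-c}. \tag{12}$$

*The actual batches.* Any two batches are within total variation $2N^2/M$ of two independent ideal batches. Therefore
$$\mathbb E(\hat\theta_i-\theta_i)^2\le1/J+4N^2/M\le CM^{-3/4}.$$
Since $|h_2(x)-h_2(y)|\le2\sqrt{|x-y|}$, the lemma follows from (11) and (12). ∎

### 7.3 Proof of Theorem 1

*Parameters.* Replace $K$ by $\max(K,\sqrt{20n\ln d})$. Put $\eta=(\varepsilon/K)^{C_1}$ for a large absolute constant $C_1$. Choose a power of two $L\le(K/\eta)^{C_2}$ for which Lemma 1 applies with errors at most $\eta^2$. For any absolute constant $C_3$, the hypothesis on $d$ ensures $d\ge L^{C_3}$ once $C$ is large enough, because powers of $\ln d$ are absorbed.

The numbers $d_i$ and $M_i$ are deterministic and satisfy $d_i/(2L)\le M_i\le d_i/L$. There are at most $1+2L\ln(1/\eta)$ rounds. A round uses $O(d\log d)$ swaps, sign changes and $45^\circ$ rotations, at most $d$ drift evaluations, and $L$ calls to Lemma 2 with fresh randomness. This gives the operation counts.

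The encoder declares failure in any of three cases:

- Some pool, possibly the last, has $\|A_i-I\|>1/2$.
- After Step 1, some channel multiplied by $A_i^{-1/2}$ has norm greater than $K$.
- The complete message is longer than $(B(\nu)+\varepsilon/2)d$.

The permitted messages, together with the identity, give at most $2^{(B(\nu)+\varepsilon)d}$ matrices. All quantities below are stopped at failure.

*Large channels.* Each row of the whitened pool has squared norm $d_i\le2d'$. By Hoeffding's inequality, an output entry of either randomized Hadamard transform exceeds $\sqrt{20\ln d}$ in magnitude with probability at most $2d^{-5}$. Every channel passes through at least one of the two transforms. A union bound over entries and rounds bounds the probability of the second failure by $\eta$.

*One round.* Condition on everything before the permutation in round $i$, and suppose no failure has occurred. The empirical law of the whitened pool has second moment exactly $I$ and is supported in the ball of radius $K$. The leaves of any two trees are within total variation $2L^2/d_i$ of independent samples from this law. Given the leaves, Lemma 2 makes different trees evolve independently.

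The statistics $\phi(s_L)$ and $\sum_l\iota(\beta_l)$ are bounded by $PL$. Average either one over the trees assigned to $\nu_k$. Its mean squared deviation from the expectation in Lemma 1 is at most
$$PL^2\big(g/M_i+L^2/d_i\big)\le\eta^4.$$
Writing $\operatorname{avg}_k$ for this average, we obtain
$$\mathbb E\Big|\operatorname{avg}_k\phi(s_L)-\int\phi\,d\nu_k\Big|\le2\eta^2,\qquad \mathbb E\Big(\operatorname{avg}_k\sum_l\iota(\beta_l)-\mathrm{KL}(\nu_k\|\gamma_I)\Big)_+\le2\eta^2. \tag{13}$$

*Stability of the pool.* Let $\Gamma_i$ be the average of $s_Ls_L^\top$ over all trees in round $i$. By (1) and (13), $\mathbb E\|\Gamma_i-I\|\le P\eta^2$. The actual roots are $A_i^{1/2}s_L$, and rotations preserve the sum of the outer products of the channels. Hence
$$A_{i+1}-A_i=\frac{M_i}{d_{i+1}}\,A_i^{1/2}(I-\Gamma_i)A_i^{1/2}.$$
Because of the whitening in Step 3, the bound on $\Gamma_i-I$ does not depend on $A_i-I$. The errors of successive rounds therefore add without amplification. Since $A_1=I$ and $\sum_iM_i/d_{i+1}\le2/\eta$,
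$$\mathbb E\max_i\|A_i-I\|\le P\eta. \tag{14}$$
The first failure thus has probability at most $P\eta$.

*Message length.* We have $\sum_iM_i\le d$. By Lemma 2 and (13), the total length $\ell$ satisfies
$$\mathbb E(\ell-B(\nu)d)_+\le\sum_i\big(2\eta^2M_i+CLM_i^{1-c}\big)\le3\eta^2d.$$
The third failure has probability at most $6\eta^2/\varepsilon\le6\eta$.

*The output.* Test functions satisfy
$$|\phi(y)|\le1+|y|^2,\qquad|\phi(y)-\phi(s)|\le|y-s|(1+|y|+|s|).$$
Since $\sum_j|y_j|^2=nd$, the quantity inside the expectation in (6) is always at most $P$. Failures therefore contribute at most $P\eta$.

Suppose there is no failure. The last pool has fewer than $\eta d$ channels, with total squared norm at most $\frac32n\eta d$, so it contributes at most $P\eta$. Replacing every root $A_i^{1/2}s_L$ by $s_L$ changes the group average by at most $P\max_i\|A_i-I\|$. By (13) and (14), the left side of (6) is at most $P\eta$.

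The exponent in this last $P$ does not depend on $C_1$. Taking $C_1$ large makes the bound at most $\varepsilon$. ∎

### 7.4 Proof of Theorem 2

*Lower bound.* Let $Z$ be an $n\times d$ standard Gaussian matrix. Put $W=ZZ^\top/d$ and $U=W^{-1/2}Z$. Then $U$ is uniform on $\mathcal X_I$ and independent of $W$. Give the scheme the block $X=\Sigma^{1/2}U$, and fix its seed and any private randomness.

Condition on the event that a given pair $(R,\Lambda)$ is selected, and let $p>0$ be its probability. The conditional law of $ZR$ has density at most $1/p$ with respect to the standard Gaussian. Its relative entropy is therefore at most $\log(1/p)$.

Let $\nu_k$ be the conditional law of a uniformly chosen column in group $k$ of $\Sigma^{1/2}ZR$. The conditioning does not affect $W$, and $\mathbb EW=I$, so $\nu$ satisfies (1). Relative entropy is superadditive against a product measure and is convex. Hence $B(\nu)\le d^{-1}\log(1/p)$.

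Under the same conditioning,
$$\frac{\mathbb E\|\Sigma^{1/2}(Z-U)\|_F^2}{nd}=\frac{\operatorname{tr}\big(\Sigma\,\mathbb E(W^{1/2}-I)^2\big)}n\le\frac{\operatorname{tr}\big(\Sigma\,\mathbb E(W-I)^2\big)}n=\frac{n+1}d.$$
Distance to the grid is 1-Lipschitz, and the zero grid shows that $D\le1$. The conditional distortion is thus at least
$$D\Big(\frac{\log(1/p)}{nd}\Big)-2\sqrt{\frac{n+1}d}.$$
Pairs with $p<2^{-rnd}/d$ have total probability at most $1/d$. Averaging over the other pairs, and then over the scheme's randomness, proves (a).

*Attainability.* Whiten $\nu$ by $\Sigma^{-1/2}$, which preserves its cost. We have
$$\operatorname{dist}(\Sigma^{1/2}y,\Lambda_k)^2=y^\top\Sigma y+\min_{\lambda\in\Lambda_k}\big(|\lambda|^2-2\langle\lambda,\Sigma^{1/2}y\rangle\big). \tag{15}$$
The first term averages to $n$ for every whitened block and every whitened target. The second term is $P$-Lipschitz. By Theorem 1, it suffices to approximate $\nu$ in expected distance by a regular target of nearly the same cost.

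Let $\tau=(\varepsilon/K)^{C_1}$. For $y\sim\nu_k$, put $\tilde y=y\,\mathbf 1\{|y|\le1/\tau\}$, and note that $\mathbb E|y|^2\le gn$. Set
$$T=I-\frac{1-\tau}g\sum_k\mathbb E_k\,\tilde y\tilde y^\top,$$
so that $0\preceq T\preceq I$. With probability $1-\tau$, let $a^0=\tilde y$. Otherwise let $a^0=(T/\tau)^{1/2}\zeta$, with $\zeta$ uniform on $\{\pm1\}^n$. The second moment of $a^0$, averaged over the groups, is $I$.

Round $\sqrt{1-\tau}\,a^0$ to a nearest point $a\in\tau^2\mathbb Z^n$. With $z\sim\gamma_I$ independent, put
$$S=I-\frac1g\sum_k\mathbb E_k\,aa^\top,\qquad y'=a+S^{1/2}z.$$
Then $\|S-\tau I\|\le P\tau^2$. The laws of $y'$ form a $(P/\tau)$-regular target with at most $(P/\tau^3)^n$ atoms, and $\mathbb E|y'-y|\le P\sqrt\tau$.

It remains to compare the entropies. Let $F$ be the event that $y$ was truncated or replaced. Its probability $p$ lies in $[\tau,2\tau]$. Data processing gives
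$$h(y')-h(S^{1/2}z)=I(a;y')\ge I(y;y')=h(y)-h(y\mid y').$$
Conditioned on $F^c$, the vector $y-y'/\sqrt{1-\tau}$ has mean square at most $n\tau(1+P\tau)$. Conditioned on $F$, the vector $y$ has mean square at most $gn/p$. The Gaussian maximizes entropy at a given mean square, so
$$h(y\mid y')\le h_2(p)+(1-p)\frac n2\log\big(2\pi e\tau(1+P\tau)\big)+p\,\frac n2\log\frac{2\pi eg}p.$$
Also $h(S^{1/2}z)\ge\frac n2\log(2\pi e\tau(1-P\tau))$. Together these give $h(y')\ge h(y)-P\sqrt\tau$. By (2), the cost increases by at most $P\sqrt\tau$. Theorem 1 with accuracy $\tau$ now proves (b).

*The limit.* In the original coordinates, replace $y\sim\nu_k$ by $\sqrt{1-\tau}\,y+\sqrt\tau\,z$, with $z\sim\gamma_\Sigma$ independent and $0<\tau<1$. This preserves (1). By the entropy power inequality [21], the new entropy is at least $(1-\tau)h(y)+\tau h(z)$. The new cost is therefore at most $(1-\tau)B(\nu)$. The mean squared displacement, averaged over the groups, is at most $2\tau n$. Hence
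$$\sqrt{D((1-\tau)r)}\le\sqrt{D(r)}+\sqrt{2\tau}.$$
Since $D$ is nonincreasing, it is continuous on $(0,\infty)$.

Part (a) now gives $\liminf\mathcal D_d(r)\ge D(r)$. Part (b) gives $\limsup\mathcal D_d(r)\le D(r')$ for every $r'<r$. Letting $r'\uparrow r$ completes the proof. ∎

### 7.5 Proofs of Theorem 3 and Corollary 1

*The target for (a).* Write $\Sigma=\Psi+\frac1g\sum_k\mu_k\mu_k^\top$, and put $D_0=\psi4^{-(b+r_1)}$. Choose scales $\Delta_i$ such that
$$\Delta_i^2(4^b-1)/12=\Psi_{ii}-D_0.$$
Let $\nu_0$ be the law with independent coordinates
$$y_i=\Delta_i\big(q_i-\tfrac{2^b-1}2\big)+\sqrt{D_0}\,z_i,$$
where $q_i$ is a uniform $b$-bit code and $z_i$ is standard normal. It has mean zero and covariance $\Psi$.

Obtain $\nu_k$ and $\Lambda_k$ by shifting $\nu_0$ and its grid by $\mu_k$. Then (1) holds and $\mathcal E(\nu,\Lambda)\le D_0$. Since $h(y_i)=\frac12\log(2\pi eD_0)+b-\mathsf H(q_i\mid y_i)$,
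$$B(\nu)/n=r_0+r_1+\frac1n\sum_i\mathsf H(q_i\mid y_i).$$

Write $p(y\mid q)$ for the conditional density of $y_i$. From $\ln(1+x)\le\sqrt x$ and subadditivity of the square root,
$$\mathsf H(q_i\mid y_i)\ln2\le\mathbb E\sum_{q\ne q_i}\sqrt{\frac{p(y_i\mid q)}{p(y_i\mid q_i)}}\le2\sum_{j\ge1}e^{-j^2\Delta_i^2/(8D_0)}.$$
Moreover,
$$\frac{\Delta_i^2}{8D_0}\ge\frac32\cdot\frac{4^{b+r_1}-1}{4^b-1}\ge\frac32\,4^{r_1}.$$
The series is at most $1.02$ times its first term, so $\mathsf H(q_i\mid y_i)\le\delta$. As $D_0=D_{\rm Sh}(b+r_0+r_1)$, the bound on the gap follows.

*The algorithm for (a).* Each $\nu_k$ has $2^{bn}$ atoms. We avoid summing over them by using two stages. Let $\tau=(\varepsilon/K)^{C_1}$.

First apply Theorem 1, after whitening, with targets $\mathcal N(\mu_k,\Psi)$ and accuracy $\tau^2$. Each whitened target has one atom, of norm at most $\sqrt g$, and covariance at least $(\psi/n)I$. The cost is $h(\gamma_\Sigma)-h(\gamma_\Psi)$.

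Let $Y$ be group $k$ of the output, with $N=d/g$ columns and mean column $\hat\mu$. Let $F$ be the fixed Householder reflection exchanging $e_1$ and $\mathbf 1/\sqrt N$. It needs no metadata and is applied in $O(N)$ operations per row. Write
$$YF=(\sqrt N\hat\mu,\ E),\qquad\hat\Psi=EE^\top/(N-1).$$
By (6) and Markov's inequality, every group has $|\hat\mu-\mu_k|\le\tau$ and $\|\hat\Psi-\Psi\|\le\tau$, except with probability $P\tau$. In the exceptional case, the second stage uses the identity. The distortion is always at most $P$, so this case contributes at most $P\tau$.

Otherwise apply Theorem 1 to $\hat\Psi^{-1/2}E$, with one group and accuracy $\tau$. The target is $\nu_0$ whitened by $\Psi^{-1/2}$. Its atoms have norm at most $\sqrt{3n}$, and its Gaussian part has diagonal covariance at least $(D_0/n)I$. It is a $P$-regular product law, so a drift evaluation takes $O(n2^b)$ operations. Its cost is $h(\gamma_\Psi)-h(\nu_0)$, and the costs of the two stages add to $B(\nu)$.

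Let $R'$ be the resulting rotation and put $Y'=\hat\Psi^{-1/2}ER'$. The final group is
$$YF\operatorname{diag}(1,R')F=\hat\mu\mathbf 1^\top+(0,ER')F.$$
For $N\ge4$, the formula for a reflection gives
$$\|(0,ER')(F-I)\|_F\le2|ER'\mathbf 1|/\sqrt N.$$
Since $\nu_0$ is centered, (6) bounds the expectation of the right side by $P\tau\sqrt N$. The final group is therefore within expected Frobenius distance $P\tau\sqrt N$ of $\mu_k\mathbf 1^\top+(0,\Psi^{1/2}Y')$.

By (6) and the splitting in (15), this last matrix has expected distortion at most $D_0+P\tau$. Both matrices have norm at most $P\sqrt N$, so their expected distortions differ by at most $P\tau$. Taking $C_1$ large proves (a).

*An identity for the gap.* Take any target and grids with $B(\nu)\le nr$, and write $\mathcal E=\mathcal E(\nu,\Lambda)>0$. For $y\sim\nu_k$, let $q$ be its vector of codes and $\xi$ its rounding error. Then $h(y)=\mathsf H(q)+h(\xi\mid q)$. With bars denoting averages over the groups and codes, (2) gives
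$$B(\nu)+nb-\tfrac12\log\frac{\det\Sigma}{\mathcal E^n}=\big(nb-\overline{\mathsf H(q)}\big)+\overline{\mathrm{KL}\big(\operatorname{law}(\xi\mid q)\,\|\,\mathcal N(0,\mathcal EI)\big)}. \tag{16}$$
Both terms on the right are nonnegative. The left side is at most $\frac n2\log(\mathcal E/D_{\rm Sh}(b+r))$. In particular, $D(r)\ge D_{\rm Sh}(b+r)$, also when $b=0$.

*Proof of (b).* It suffices to consider targets for which $\frac n2\log(\mathcal E/D_{\rm Sh}(b+r))$ is below a small constant depending on $n,b,g$. Then $\mathcal E\le4$. By (16) and Pinsker's inequality, every code vector in every group has probability at least $2^{-bn-1}$. The rounded column has mean square at most $9gn$. Hence all offsets and scales are bounded by a constant $C''=C''(n,b,g)$.

Since $b\ge1$, each level has a neighbor on at least one side. Given $q$, the error therefore lies in one of the half-spaces $\{\pm\xi_1\le C''/2\}$. Each relative entropy in (16) is then at least
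$$-\log\Phi\big(C''/(2\sqrt{\mathcal E})\big)\ge1-\Phi\big(C''/(2\sqrt{\mathcal E})\big).$$
We have $\mathcal E\ge(\det\Sigma)^{1/n}4^{-(b+r)}$, so the standard lower bound on the Gaussian tail proves (b).

*Proof of (c).* Suppose the gap tends to zero along a sequence of rates. By (b), these rates tend to infinity. Choose nearly optimal targets and grids along the sequence. Their errors tend to zero, and (16) shows that their code vectors converge in law to the uniform distribution.

As in (b), the offsets and scales are bounded, so they converge along a subsequence. Let $\mu_k$ be the center of the limiting grid in group $k$. Passing to the limit in (1) gives
$$\Sigma=\frac1g\sum_k\mu_k\mu_k^\top+\frac{4^b-1}{12g}\sum_k\operatorname{diag}(\Delta_{k,1}^2,\dots,\Delta_{k,n}^2).$$
This is a positive semidefinite matrix of rank at most $g$ plus a nonnegative diagonal matrix, contrary to the hypothesis. ∎

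*Proof of Corollary 1.* Equation (16) gives $D(r)\ge4^{-r}$. The target $\mathcal N(\sqrt{1-4^{-r}},\,4^{-r})$ has second moment $1$ and cost $r$. With the offset at its mean, its error is $4^{-r}$. The remaining claims follow from Theorem 2. ∎
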